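\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CGM}{\mathsf{CGM}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DynAC}{\mathsf{DynAC}}
\newcommand{\DynTC}{\mathsf{DynTC}}
\newcommand{\DynFO}{\mathsf{DynFO}}
\newcommand{\FOLL}{\mathsf{FOLL}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\Cn}{\mathrm{C}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Inn}{Inn}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\End}{End}

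\begin{document}
\title{The Parallel Dynamic Complexity of the Nonabelian\\ Cayley Group Membership Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dynamic \emph{Cayley Group Membership Problem} ($\CGM$) we have the multiplication table of a group $G$ of order $n$, a set $S\subseteq G$ undergoes insertions and deletions, and queries ask whether an element lies in $\ang{S}$. For abelian $G$, Arvind et al.\ gave a randomized dynamic $\AC^0$ algorithm for $\polylog(n)$ changes per step, and a deterministic one for $O(\log n/\log\log n)$ changes per step. We give deterministic algorithms that do not need commutativity. Throughout, the table is fixed and is preprocessed once in polynomial time.
\begin{enumerate}
\item For \emph{every finite group} there is a dynamic $\TC^0$ algorithm (constant depth, polynomial size, threshold gates allowed) for $\polylog(n)$ changes per step.
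\item If the Fitting subgroup of $G$ has bounded derived length, there is a dynamic $\AC^0$ algorithm for $\polylog(n)$ changes per step. This includes all abelian, simple, symmetric and general linear groups.
\item If $G$ is solvable of bounded derived length, there is a dynamic $\AC^0$ algorithm for \emph{any} number of changes per step.
\end{enumerate}
We leave open whether threshold gates can be avoided for all groups.
\end{abstract}

\section{Introduction}

This paper is about the \emph{Cayley Group Membership Problem} ($\CGM$). An instance consists of the multiplication table of a group $G$ of order $n$, a set $S\subseteq G$ and an element $g$, and the question is whether $g\in\ang{S}$. We want to answer it in constant parallel time while $S$ changes.

\paragraph{Background}
Membership in $\ang{S}$ is a connectivity question about an undirected Cayley graph, so it can be decided in logarithmic space \cite{Rei}. Fleischer \cite{Fle} showed that it also has constant-depth circuits of quasipolynomial size. For polynomial size, Barrington, Kadau, Lange and McKenzie \cite{BKLM} obtained depth $O(\log\log n)$, the class $\FOLL$, for abelian groups. This bound was extended to nilpotent groups in \cite{CGLW} and to solvable groups in \cite{STW}.

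\paragraph{Dynamic complexity}
In the framework of Patnaik and Immerman \cite{PI}, an algorithm keeps polynomially many auxiliary bits and updates them after each change to the input. Updates by uniform $\AC^0$ circuits give the class $\DynAC^0$, or $\DynFO$. Allowing threshold gates gives $\DynTC^0$. Graph reachability was first placed in $\DynTC^0$ \cite{Hes} and later in $\DynFO$ \cite{DKMSZ}. These results do not settle $\CGM$, since one generator accounts for $\Theta(n)$ edges of the Cayley graph.

The closest earlier work is by Arvind, Datta, Khan, Sharma, Vasudev and Vasudevan \cite{ADKSVV}. For abelian groups they obtain a randomized $\DynAC^0$ algorithm for $\polylog(n)$ changes per step, and a deterministic one for $O(\log n/\log\log n)$ changes. Their methods rest on commutativity, for instance on the identity $\ang{A\cup B}=AB$ for subgroups $A$ and $B$.\footnote{The earlier preprint \cite{DKSVV} states a $\DynFO$ bound for all groups under single changes. The proof of its Lemma~12 assumes that, for cube bases $\mathbf c_1,\mathbf c_2$, the subproducts of $\mathbf c_2^{-1}\mathbf c_1^{-1}\mathbf c_1\mathbf c_2$ exhaust the group they generate. This fails for two reflections generating a dihedral group of order more than $16$. The later paper \cite{ADKSVV} treats only the commutative case.}

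\paragraph{The results of this paper}
All our algorithms are deterministic. They keep $G$ fixed and preprocess its table once, in polynomial time.
\begin{itemize}
\item For every finite group, $\CGM$ is in $\DynTC^0$ under $\polylog(n)$ insertions and deletions per step (Theorem~\ref{thm:main}).
\item Under the same changes, $\CGM$ is in $\DynAC^0$ if the Fitting subgroup $\Fit(G)$, the largest nilpotent normal subgroup, has bounded derived length (Theorem~\ref{thm:main}, which needs a somewhat weaker condition). Examples are the abelian, simple, symmetric and general linear groups, and all groups with trivial Frattini subgroup. Nothing is assumed about the subgroup $\ang S$.
\item For solvable groups of bounded derived length, $\CGM$ is in $\DynAC^0$ with no limit on the number of changes per step (Theorem~\ref{thm:any}). The same holds for the dynamic abelian isomorphism problem of \cite{ADKSVV} (Corollary~\ref{cor:iso}).
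\end{itemize}
The abelian case of the last item has a simple explanation: $g\in\ang S$ if and only if every character that is trivial on $S$ is trivial on $g$, and the characters can be tabulated in advance. The work in this paper is for nonabelian groups.

\paragraph{The techniques used}
The main step is a constant-depth reduction, valid in every finite group, from listing $\ang S$ for $|S|\le\polylog(n)$ to multiplying $\polylog(n)$ elements. Since $\ang S$ is the least subgroup containing $S$, it is enough to produce polynomially many sets, one of which equals $\ang S$. We may therefore guess two elements of $\ang S$ without verifying the guess. We then run two random walks of polylogarithmic length. The second takes its steps in subgroups generated by two samples from the first. Both walks are derandomized with the generator of Nisan and Zuckerman \cite{NZ}.

Part of the analysis follows Eberhard, Maini, Sabatini and Tracey \cite{EMST}, who bound the diameter of a finite group by finding short generators for its normal subgroups. Their bound depends on the diameters of the simple composition factors, which are not known to be polylogarithmic, and on the exponents of abelian sections, which can be large. The guessed pair removes the first dependence. The second walk removes the second, by an argument with real-valued cocycles. The proofs use consequences of the classification of finite simple groups, and no conjecture.

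\paragraph{Organization}
Section~\ref{sec:prelim} fixes the model and lists the results we quote. Sections~\ref{sec:short} and~\ref{sec:abelian} contain the group theory behind the reduction, which is given in Section~\ref{sec:list}. Section~\ref{sec:mult} constructs circuits for iterated multiplication, and Section~\ref{sec:dyn} derives the dynamic algorithms.

\section{Preliminaries}\label{sec:prelim}

Put $L=\max\{2,\lceil\log_2 n\rceil\}$. A strictly increasing chain of subgroups of $G$ has at most $L$ steps.

\paragraph{Complexity classes}
An \emph{$\AC^0$ circuit} has constant depth, size $n^{O(1)}$, negations, and AND and OR gates of unbounded fan-in. A \emph{$\TC^0$ circuit} may also have threshold gates. An $\AC^0$ circuit can look up entries in a table of polynomial size. It can count up to $L^{O(1)}$, and hence turn a bit vector with $L^{O(1)}$ ones into the list of their positions \cite{AB,DLM}. Iterated addition and multiplication of integers, division and Chinese remaindering are in uniform $\TC^0$ \cite{HAB}. So on inputs of $L^{O(1)}$ bits they have $\AC^0$ circuits. We call this \emph{small arithmetic}.

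\begin{lemma}[Nisan and Zuckerman \cite{NZ}]\label{lem:NZ}
For every constant $c$ there is a generator, computable in time $s^{O(1)}$, that stretches $O(s)$ bits to $s^c$ bits and fools every read-once branching program of width $2^s$ (reading the bits in order) with error at most $2^{-\sqrt s}$.
\end{lemma}

\paragraph{The dynamic model}
A deterministic polynomial-time preprocessing reads the table of $G$ and the initial set $S$. In each later step the algorithm receives a set of insertions and deletions. It must update its auxiliary data, and output $\ang S$ as a bit vector, by an $\AC^0$ or $\TC^0$ circuit. A membership query then reads one bit.

We describe circuits that depend on $G$. All of them are built from the table in polynomial time and stored as auxiliary data. A stored circuit of fixed depth can be evaluated by a dlogtime-uniform circuit of the same kind, so the update procedures are uniform.

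\paragraph{Groups}
We write $U^{(i)}$ for the terms of the derived series of $U$, and $U^\infty$ for the last term, which is the largest perfect subgroup of $U$. For $W\le U$, $\core_U(W)$ is the largest normal subgroup of $U$ inside $W$.

A nonabelian chief factor of $U$ is a direct product $T_1\times\dots\times T_r$ of simple groups, which $U$ permutes transitively. We call the $T_i$ \emph{simple factors} of $U$. We write $\Nm_U(T_i)$ for the stabilizer of $T_i$, and $\Cn_U(T_i)$ for the kernel of the action of this stabilizer on $T_i$. In the following known facts, $T$ is a nonabelian finite simple group.
\begin{enumerate}
\item[(G1)] $T$ is $2$-generated, and $|\Out T|\le\log_2|T|$. The bound is due to Kohl; see \cite[Lemma 2.3]{GPRV}.
\item[(G2)] Any two cosets of $\Inn T$ in $\Aut T$, possibly equal, have representatives that generate a group containing $\Inn T$. Indeed, the group generated by the two cosets is $2$-generated \cite[Theorem 1]{DL}, and Gasch\"utz's lemma \cite{Gas} places two generators in the given cosets.
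\item[(G3)] For each nontrivial conjugacy class of $T$, every element of $T$ is a product of $O(\log|T|)$ elements of the class \cite{LS}.
\item[(G4)] A primitive permutation group of degree $j\ge2$ has composition length at most $3\log_2j$ \cite[Theorem 1.3]{GPRV}.
\item[(G5)] A solvable group of order at most $2^L$ has derived length $O(\log L)$ \cite{Gla}.
\end{enumerate}

\section{Short Generators for a Normal Series}\label{sec:short}

Let $H$ be a group of order at most $2^L$, and fix a chief series of $H$. We show that adding one $2$-generated subgroup to a generating set makes a whole normal series accessible by short words. We first choose that subgroup.

\begin{lemma}\label{lem:pair}
There are $a,b\in H$ with the following property. Every nonabelian factor of the fixed series has a simple factor $T$ on which $\ang{a,b}\cap\Nm_H(T)$ induces a group containing $\Inn T$.
\end{lemma}

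\begin{proof}
Start with any $a,b$ and treat the factors from the top down. At a nonabelian factor $M/N=T_1\times\dots\times T_r$ we replace $a,b$ by $am,bm'$ with $m,m'\in M$. This does not change their action on the factors already treated.

Consider the Schreier graph of $a,b$ on the orbit of $T_1$. Each edge $T_i\to T_j$ carries an isomorphism, namely conjugation by $a$ or by $b$. The replacement composes it with the inner automorphism of $T_j$ given by the $j$th coordinate of $m$ or $m'$. Edges with the same label have different heads, so these inner automorphisms can be chosen independently for all edges.

The graph has twice as many edges as vertices. Hence there are two edges $e_1,e_2$ outside a spanning tree. For $i=1,2$ take a closed walk at $T_1$ that uses $e_i$ once and otherwise stays in the tree. It defines an element of $\ang{a,b}\cap\Nm_H(T_1)$, and so an automorphism $\alpha_i$ of $T_1$. By modifying only $e_1$ and $e_2$ we can move $\alpha_1,\alpha_2$ to arbitrary members of their cosets of $\Inn T_1$. Now apply (G2).
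\end{proof}

For the rest of this section, $\Sigma=\Sigma^{-1}$ is a generating set of $H$ that contains the whole subgroup $\ang{a,b}$, and $|h|$ is word length over $\Sigma$. For $U\le H$ define:
\begin{itemize}
\item $\gamma(U)$, the least $t\ge1$ such that $U$ is generated by its elements of length at most $t$;
\item $\rho(U)$, the least $t$ such that every left coset of $U$ in $H$ has an element of length at most $t$.
\end{itemize}
We call a number \emph{small} if it is at most $L^{O(1)}$, with an exponent that depends only on the constants in the hypotheses. An element is \emph{short} if its length is small.

\paragraph{Commutators and intersections}
Parts (c)--(e) of the next lemma are as in \cite[Section 3]{EMST}, where (c) is traced to Milnor. Balanced commutators like those in Lemma~\ref{lem:meet} are used in \cite[Section 5]{EMST}, following Wilson.

\begin{lemma}\label{lem:basic}
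Let $W\le U\le H$.
\begin{enumerate}
\item[(a)] Every left or right coset of $W$ in $U$ has an element of length at most $|U:W|\gamma(U)$. Hence $\rho(U)\le\rho(W)\le\rho(U)+|U:W|\gamma(U)$.
\item[(b)] If every left coset of $W$ in $U$ has an element of length at most $t$, then $\gamma(W)\le2t+\gamma(U)$. In particular $\gamma(W)\le2\rho(W)+1\le 2|H:W|+1$.
\item[(c)] If $N$ is the normal closure in $U$ of some elements of $U$ of length at most $t$, then $\gamma(N)\le t+2L\gamma(U)$.
\item[(d)] If $A,B\unlhd U$, then $\gamma([A,B])\le2\gamma(A)+2\gamma(B)+2L\gamma(U)$.
\item[(e)] If $N\unlhd U$, then $\gamma(N^{(i)})\le L^{O(1)}(\gamma(N)+\gamma(U))$ for all $i$, with an absolute exponent.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the Schreier graph on the cosets is connected, and (b) is Schreier's lemma. For (c), conjugate the given elements by all words of at most $i$ letters in generators of $U$ of length at most $\gamma(U)$. Let $N_i$ be the subgroup these conjugates generate. If $N_i=N_{i+1}$ then $N_i$ is normal in $U$, so $N_L=N$. For (d), apply (c) to the commutators of generators of $A$ with generators of $B$. By (d), the quantity $\gamma(N^{(i)})+L\gamma(U)$ grows by a factor of at most $4$ with each $i$. The derived series is constant after $O(\log L)$ steps by (G5), which gives (e).
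\end{proof}

\begin{lemma}\label{lem:meet}
Let $D_1,\dots,D_j\unlhd Z\le H$, and let $P$ be a perfect subgroup of $\bigcap_iD_i$. There is $D\unlhd Z$ with $P\le D\le\bigcap_iD_i$ and $\gamma(D)\le4j^2(\max_i\gamma(D_i)+L\gamma(Z))$.
\end{lemma}

\begin{proof}
Let $D$ be the iterated commutator of the $D_i$ along a binary tree of depth $\lceil\log_2j\rceil$. It lies in every $D_i$, and it contains $P$ because $[P,P]=P$. By Lemma~\ref{lem:basic}(d), each level of the tree multiplies the maximum of $\gamma(\cdot)+L\gamma(Z)$ by at most $4$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $Z\le W\le U\le H$ with $Z\unlhd U$, $j=|U:W|$ and $\gamma(Z),\gamma(W),\gamma(U)\le t$. Let $E\unlhd W$, and let $P\le Z\cap E$ be a perfect normal subgroup of $U$. There is $D\unlhd U$ with $P\le D\le E$ and $\gamma(D)\le22j^3(\gamma(E)+Lt)$.
\end{lemma}

\begin{proof}
The group $B=[E,Z]$ is normal in $W$, satisfies $P\le B\le E\cap Z$, and has $\gamma(B)\le2\gamma(E)+2t+2Lt$. It has at most $j$ conjugates in $U$, obtained with conjugators of length at most $jt$. Each of them is normal in $Z$ and contains $P$. Lemma~\ref{lem:meet} gives a subgroup $D_0$ with $P\le D_0\le\core_U(B)$ and $\gamma(D_0)\le4j^2(2\gamma(E)+5jLt)$. Let $D$ be the normal closure of $D_0$ in $U$, and apply Lemma~\ref{lem:basic}(c).
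\end{proof}

\paragraph{Perfect normal subgroups}
The choice of $a$ and $b$ enters through the following lemma.

\begin{lemma}\label{lem:cent}
If $|H:U|$ is small and $T$ is a simple factor of $U$, then $\rho(\Cn_U(T))$ and $\gamma(\Cn_U(T))$ are small.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b) it suffices to bound $\rho$. First let $T'$ be one of the simple factors singled out in Lemma~\ref{lem:pair}. The elements of $\Nm_H(T')$ that induce inner automorphisms form a subgroup of index at most $L^2$ in $H$, by (G1). This subgroup is contained in $\ang{a,b}\Cn_H(T')$, so $\rho(\Cn_H(T'))\le L^2+1$. Any other simple factor of the same chief factor is a conjugate of $T'$ by an element of length at most $L$. Conjugating by such an element increases $\rho$ by at most $2L$. Thus $\rho(\Cn_H(T'))$ is small for every simple factor $T'$ of the fixed series.

For such $T'$, the index of $U\cap\Cn_H(T')$ in $\Cn_H(T')$ is at most $|H:U|$. So $\rho(U\cap\Cn_H(T'))$ is small by Lemma~\ref{lem:basic}(a,b). It remains to find $T'$ with $U\cap\Cn_H(T')\le\Cn_U(T)$.

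We may replace $U$ by $\Nm_U(T)$, which multiplies the index by at most $L$. Put $C=\Cn_U(T)$. Then $U/C$ is almost simple with socle $\Inn T$. Let $M/N$ be the factor of the fixed series with $U\cap M\not\le C$ and $U\cap N\le C$, and put $Z=U\cap M$. The image of $Z$ in $U/C$ is nontrivial and normal, so it contains the socle. In particular $M/N=T'_1\times\dots\times T'_r$ is nonabelian.

Let $I_i$ be the kernel of the projection $Z\to T'_i$. If no $I_i$ were contained in $C$, then the image of each $I_i$ would contain the socle, and so would the image of their iterated commutator. But this commutator lies in $\bigcap_iI_i=U\cap N\le C$. Hence $I_i\le C$ for some $i$. For $u\in U\cap\Cn_H(T'_i)$ we have $[Z,u]\le I_i\le C$. Thus $u$ centralizes the socle of $U/C$, and $u\in C$.
\end{proof}

\begin{proposition}\label{prop:perfect}
For every perfect normal subgroup $P$ of $H$, $\gamma(P)$ is small.
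\end{proposition}

\begin{proof}
For a function $m=m(L)=O(L)$ consider two statements. Each is asserted for every constant $c$ and every $U\le H$ of index at most $L^c$, with an exponent depending on $c$.
\begin{enumerate}
\item[$\mathrm I(m)$:] If $V\le U$ has index at most $m$, then $\gamma(\core_U(V)^\infty)$ is small.
\item[$\mathrm{II}(m)$:] If $N\unlhd U$ and each nonabelian chief factor of $U/N$ has at most $m$ simple factors, then $\gamma(N^\infty)$ is small.
\end{enumerate}

\emph{$\mathrm I(m)$ implies $\mathrm{II}(m)$.} Take a chief series of $U/N$. In each nonabelian factor choose a simple factor $T$, and apply Lemma~\ref{lem:core} with
\[
W=\Nm_U(T),\qquad Z=\core_U(W)^\infty,\qquad E=\Cn_U(T),\qquad P=N^\infty .
\]
Here $\gamma(Z)$ is small by $\mathrm I(m)$, and $\gamma(E)$ is small by Lemma~\ref{lem:cent}. The resulting subgroup is normal in $U$ and centralizes $T$, so it centralizes the whole chief factor. Combine these at most $L$ subgroups by Lemma~\ref{lem:meet}, taking $D=U$ if there are none. We obtain $D\unlhd U$ with $\gamma(D)$ small that contains $N^\infty$ and centralizes every nonabelian factor of the series. Then $DN/N$ is solvable, so $D^\infty=N^\infty$. Lemma~\ref{lem:basic}(e) finishes this step.

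\emph{$\mathrm{II}(3\log_2m)$ implies $\mathrm I(m)$.} Take a maximal chain $U=U_0>U_1>\dots>U_s=V$ with indices $j_i=|U_i:U_{i+1}|$. Put $P=\core_U(V)^\infty$ and $Z_i=\core_{U_i}(U_{i+1})^\infty$, so that $P\le Z_i$. The group $U_i/\core_{U_i}(U_{i+1})$ is primitive of degree $j_i\le m$. By (G4) and $\mathrm{II}(3\log_2m)$, one small number $t$ bounds all $\gamma(Z_i)$ and all $\gamma(U_i)$.

Put $D_s=V$. For $i=s-1,\dots,0$, apply Lemma~\ref{lem:core} to $Z_i\le U_{i+1}\le U_i$ and $E=D_{i+1}$. It gives $D_i\unlhd U_i$ with $P\le D_i\le D_{i+1}$ and
\[
\gamma(D_i)+Lt\le23j_i^3(\gamma(D_{i+1})+Lt)\le j_i^8(\gamma(D_{i+1})+Lt).
\]
Since $\prod_ij_i\le m$, we get $\gamma(D_0)\le2m^8Lt$. Also $P\le D_0\le\core_U(V)$, so $P=D_0^\infty$, and Lemma~\ref{lem:basic}(e) applies.

Finally, let $m_1=3\log_2L$ and $m_0=3\log_2m_1$. Statement $\mathrm I(m_0)$ holds by Lemma~\ref{lem:basic}(b,e), because the core has index at most $\lfloor m_0\rfloor!\le L^{O(1)}$ in $U$. The five implications
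\[
\mathrm I(m_0)\Rightarrow\mathrm{II}(m_0)\Rightarrow\mathrm I(m_1)\Rightarrow\mathrm{II}(m_1)\Rightarrow\mathrm I(L)\Rightarrow\mathrm{II}(L)
\]
give $\mathrm{II}(L)$. Its case $U=H$ is the proposition.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:series}
There is an absolute constant $c_0$ such that the following holds with $\Lambda=L^{c_0}$. The group $H$ has a series $H=M_0>\dots>M_s=1$ of normal subgroups with all $\gamma(M_i)\le\Lambda$. For each $i$, either $M_i/M_{i+1}$ is abelian, or every coset of $M_{i+1}$ in $M_i$ has an element of length at most $\Lambda$.
\end{theorem}

\begin{proof}
Let $P\ne1$ be a perfect normal subgroup of $H$, and let $P/Q$ be a chief factor of $H$. It is nonabelian, say $P/Q=T_1\times\dots\times T_r$. We claim that every coset of $Q$ in $P$ has a short element.

By Lemma~\ref{lem:cent}, each inner automorphism of $T_i$ is induced by a short element of $\Nm_H(T_i)$. Together with (G3), this gives:
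\begin{enumerate}
\item[$(*)$] Suppose $X\le P$ is normalized by $\Nm_H(T_i)$ and has a short element with nontrivial $T_i$-coordinate. Then every element of $T_i$ is the $T_i$-coordinate of a short element of $X$.
\end{enumerate}
By Proposition~\ref{prop:perfect}, $(*)$ applies to $X=P$. This proves the claim if $r=1$. In general it shows, by Lemma~\ref{lem:basic}(b), that the kernel $I_i$ of $P\to T_i$ has small $\gamma(I_i)$. For $r>1$ let $X_i=\bigcap_{k\ne i}I_k$, the preimage of $T_i$. Lemma~\ref{lem:meet} gives a subgroup $D$ with $X_i^\infty\le D\le X_i$ and $\gamma(D)$ small. As $X_i^\infty$ maps onto $T_i$, we can apply $(*)$ to $X_i$. Multiplying one short element from each $X_i$ proves the claim. By Lemma~\ref{lem:basic}(b), $\gamma(Q)$ is small too.

Now start at $H$ and descend its derived series to $P=H^\infty$. If $P\neq1$, pass to a subgroup $Q$ as above, descend the derived series of $Q$, and repeat. The bounds do not accumulate, because Proposition~\ref{prop:perfect} bounds $\gamma(P)$ afresh at every perfect term. The claim then bounds $\gamma(Q)$, and Lemma~\ref{lem:basic}(e) bounds all $\gamma(Q^{(i)})$.
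\end{proof}

\section{Covering the Abelian Factors}\label{sec:abelian}

An abelian factor of large exponent need not be covered by short words, even when it has short generators. We show that a few $2$-generated subgroups supply the missing elements.

A \emph{seminorm} on $H$ is a nonnegative function with $\|1\|=0$, $\|h^{-1}\|=\|h\|$ and $\|gh\|\le\|g\|+\|h\|$. Let $N\le M$ be normal subgroups of $H$ with $A=M/N$ abelian. We write $A$ additively, use the same letter for an element of $M$ and its image in $A$, and put $h\cdot x=hxh^{-1}$.

A \emph{signed sum} of a list in $A$ is a linear combination of it with coefficients in $\{0,1,-1\}$. We use the cube argument of Babai and Szemer\'edi \cite{BS}. If a list has distinct subset sums and we append an element that is not a signed sum of it, then the subset sums stay distinct. A list built in this way therefore has at most $L$ entries.

\begin{lemma}\label{lem:cube}
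There are $x_1,\dots,x_r\in M$, with $r\le L$ and $|x_i|\le\gamma(M)+2L$, that generate $A$ and are such that every $\sigma\cdot x_i$ with $\sigma\in\Sigma$ is a signed sum of $x_1,\dots,x_r$ in $A$.
\end{lemma}

\begin{proof}
Start with the empty list. The candidates are the elements of $M$ of length at most $\gamma(M)$, and the elements $\sigma\cdot x_i$ with $x_i$ in the list. As long as some candidate is not a signed sum of the list, append it. This happens at most $L$ times, and each conjugation adds at most $2$ to the length.
\end{proof}

\begin{lemma}\label{lem:abelian}
Let $x_1,\dots,x_r$ be as in Lemma~\ref{lem:cube}, let $w,w'\in H$, and let $\ell\ge1$ bound the lengths of $w,w',x_1,\dots,x_r$. Suppose that a seminorm on $H$ is at most $1$ on $\Sigma$ and on each of the subgroups
\[
\ang{w,w'},\qquad\ang{x_iw,w'},\qquad\ang{w,x_iw'}\qquad(1\le i\le r).
\]
Then every element of $A$ has a representative in $M$ of seminorm at most $5\ell L^6$.
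\end{lemma}

\begin{proof}
Let $\Omega\subseteq A$ consist of the elements having a representative of seminorm at most $5\ell$. For a character $\chi\colon A\to\mathbb R/\mathbb Z$, let $\theta(x)\in(-\frac12,\frac12]$ be the real number representing $\chi(x)$. We first show:
\begin{equation}\label{eq:far}
\text{if $\chi\ne0$, then $|\theta(x)|\ge1/(L+1)$ for some $x\in\Omega$.}
\end{equation}
Suppose that $|\theta|<1/(L+1)$ on $\Omega$. Then every relation $\sum_j\pm y_j=0$ with at most $L+1$ terms $y_j\in\Omega$ \emph{lifts}: the number $\sum_j\pm\theta(y_j)$ is an integer of absolute value less than $1$, so it is $0$.

Put $K=\ang{w,w'}$. It acts orthogonally on $\mathbb R^K$ by $(uf)(k)=f(ku)$. For $x\in A$ define $g_x\in\mathbb R^K$ by $g_x(k)=\theta(k\cdot x)$, so that $ug_x=g_{u\cdot x}$ for $u\in K$. Let $E$ be the span of $g_{x_1},\dots,g_{x_r}$.

\emph{The space $E$ is $K$-invariant.} Write $w$ as a word of length at most $\ell$ over $\Sigma$. For each prefix $p$ of this word and each $k\in K$, the element $kp\cdot x_i$ has seminorm at most $2+3\ell$, so it lies in $\Omega$. Let $p$ and $p\sigma$ be consecutive prefixes, and let $\sigma\cdot x_i=\sum_jc_jx_j$ be a signed sum. Apply $kp$ to this relation and lift it, for every $k\in K$. This gives $g_{p\sigma\cdot x_i}=\sum_jc_jg_{p\cdot x_j}$. By induction on the prefix, $wg_{x_i}=g_{w\cdot x_i}\in E$. The same holds for $w'$. As $K$ is finite, $E$ is $K$-invariant.

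\emph{The space $E$ is zero.} Fix $i$, and let $\Gamma\le H\times H$ be generated by $(x_iw,w)$ and $(w',w')$. For $\tau=(v,u)\in\Gamma$ we have $v\in\ang{x_iw,w'}$, $u\in K$ and $vu^{-1}\in M$. Let $\partial\tau$ be the image of $vu^{-1}$ in $A$. Then
\[
\partial(\tau\tau')=\partial\tau+u\cdot\partial\tau'\qquad(\tau'\in\Gamma).
\]
For $k\in K$ the element $kvu^{-1}k^{-1}$ has seminorm at most $4$, so $k\cdot\partial\tau\in\Omega$. The displayed relation therefore lifts to $g_{\partial(\tau\tau')}=g_{\partial\tau}+ug_{\partial\tau'}$. Let $f$ be the average of $g_{\partial\tau'}$ over $\tau'\in\Gamma$. Averaging the lifted relation gives $g_{\partial\tau}=f-uf$. For the two generators of $\Gamma$ this reads
\[
g_{x_i}=f-wf,\qquad0=f-w'f.
\]
Orthogonal projection onto $E$ commutes with $K$, so these equations also have a solution $f\in E$. Hence $(g_{x_i},0)$ is in the image of the linear map
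\[
E\to E\times E,\qquad f\mapsto(f-wf,\;f-w'f).
\]
By symmetry, so is $(0,g_{x_i})$. As $i$ was arbitrary, the map is onto, which forces $\dim E=0$. Thus $\theta(x_i)=g_{x_i}(1)=0$ for all $i$, and $\chi=0$. This proves \eqref{eq:far}.

By the cube argument there are $y_1,\dots,y_t\in\Omega$, with $t\le L$, such that each element of $\Omega$ is a signed sum of them. By \eqref{eq:far}, for every $\chi\ne0$ some $j$ has $|\theta(y_j)|\ge1/(L(L+1))$. The Fourier coefficient at $\chi$ of a uniformly random subset sum of the $y_j$ therefore has absolute value
\[
\prod_j|\cos\pi\theta(y_j)|\le\exp\Bigl(-\frac{\pi^2}{2L^2(L+1)^2}\Bigr)\le\exp(-L^{-4}).
\]
For a sum of $L^5$ independent subset sums, all nontrivial coefficients have absolute value at most $e^{-L}<1/|A|$. By Fourier inversion, this sum takes every value in $A$ with positive probability. So every element of $A$ is a sum of at most $L^6$ elements of $\Omega$.
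\end{proof}

\section{Listing a Subgroup in Constant Depth}\label{sec:list}

In this section circuits may contain \emph{product gates}, each of which multiplies a sequence of $L^{O(1)}$ elements of $G$. We identify a list of group elements with the distribution of a uniformly random entry. Let $d$ denote total variation distance. For a list $W$ put
\[
\|h\|_W=d(hW,W).
\]
This is a seminorm, and we use two of its properties. First, if $\|h\|_W<1$ then $hW$ meets $W$, so $h\in WW^{-1}$. Second, its maximum on a subgroup $K$ is at most twice its average on $K$. This follows by averaging $\|h\|_W\le\|y\|_W+\|y^{-1}h\|_W$ over $y\in K$.

\paragraph{Almost invariant lists}
A short random walk may be far from uniform, but it is almost invariant under its own steps. The entropy argument for this is standard in the study of random walks; see \cite{KV,BDKY}.

\begin{lemma}\label{lem:walk}
Let $c$ be a constant and $\varepsilon\ge L^{-c}$. An $\AC^0$ circuit with product gates maps a list $Y$, of any given size at most $n^c$, to a list $W$ of size $n^{O(1)}$ with the following properties. Each entry of $W$ is a product of $L^{O(1)}$ entries of $Y$, and the average of $\|y\|_W$ over $Y$ is at most $\varepsilon$.
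\end{lemma}

\begin{proof}
Pad $Y$ with identity elements to size $2^\beta$, where $2|Y|\le2^\beta<4|Y|$. Let $\nu$ be the resulting distribution, $\mu_j$ its $j$-fold convolution, and $h_j\le L$ the entropy of $\mu_j$ in nats. Then
\[
h_{j+1}-h_j=\mathbb E_{y\sim\nu}\,D_{\mathrm{KL}}(y\mu_j\,\|\,\mu_{j+1}).
\]
Convolving both arguments on the right with $\nu$ cannot increase the divergence. So these differences are nonincreasing in $j$, and $h_{\ell+1}-h_\ell\le L/\ell$. By the inequalities of Pinsker and Jensen,
\[
\mathbb E_{y\sim\nu}\,d(y\mu_\ell,\mu_{\ell+1})\le\eta:=\sqrt{L/(2\ell)}.
\]
As $\nu(1)\ge\frac12$, we have $d(\mu_\ell,\mu_{\ell+1})\le2\eta$. Hence the average of $d(y\mu_\ell,\mu_\ell)$ is at most $3\eta$ over $\nu$, and at most $12\eta$ over $Y$. Choose $\ell=L^{O(1)}$ with $12\eta\le\varepsilon/2$.

A sample from $\mu_\ell$ is computed from $\ell\beta$ random bits by a read-once branching program that remembers the current product and part of an index. Its width is $2^{O(L)}$. Apply Lemma~\ref{lem:NZ} with $s$ a large enough constant multiple of $L$, and let $W$ list the products obtained from all $n^{O(1)}$ seeds. Any set of final products can serve as the accepting set, so $d(W,\mu_\ell)\le2^{-\sqrt s}\le\varepsilon/4$. Thus $\|y\|_W\le d(y\mu_\ell,\mu_\ell)+\varepsilon/2$, as required. The index sequences do not depend on the entries of $Y$, so the circuit is one layer of product gates with fixed wiring.
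\end{proof}

\paragraph{The algorithm}
For all $x,y\in G$, the preprocessing stores a list $\mathcal L(x,y)$ of size $n$ in which each element of $\ang{x,y}$ occurs $n/|\ang{x,y}|$ times. Let the input be $S=(s_1,\dots,s_k)$ with $k=L^c$; a shorter list is padded with the identity. The parameters $\varepsilon_1,\varepsilon_2\ge L^{-O(1)}$ are fixed in the proof below. For every pair $(a,b)\in G^2$ in parallel, do the following.
\begin{enumerate}
\item Let $Y_1$ be the concatenation of $\mathcal L(a,b),\mathcal L(s_1,1),\dots,\mathcal L(s_k,1)$.
\item Obtain $W_1$ from $Y_1$ by Lemma~\ref{lem:walk}, with $\varepsilon=\varepsilon_1/(2k+2)$.
\item For each ordered pair of positions in $W_1$, with entries $w,w'$, take a copy of $Y_1$ followed by $\mathcal L(w,w')$. Let $Y_2$ be the concatenation of all these lists.
\item Obtain $W_2$ from $Y_2$ by Lemma~\ref{lem:walk}, with $\varepsilon=\varepsilon_1\varepsilon_2/(2k+4)$.
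\item Compute the set $X_{a,b}=W_2W_2^{-1}$ as a bit vector.
\end{enumerate}
Output the intersection of those sets $X_{a,b}$ that contain $S$ and are closed under multiplication.

\begin{lemma}\label{lem:correct}
For suitable $\varepsilon_1,\varepsilon_2$, depending only on $n$ and $c$, some pair $(a,b)$ has $X_{a,b}=\ang S$.
\end{lemma}

\begin{proof}
Let $H=\ang S$, and take $a,b\in H$ from Lemma~\ref{lem:pair}. All entries of all the lists lie in $H$, so $X_{a,b}\subseteq H$. Let $\Sigma=\ang{a,b}\cup\bigcup_i\ang{s_i}$, the set of entries of $Y_1$. Theorem~\ref{thm:series} applies to $\Sigma$. Put
\[
\varepsilon_1=\frac1{2(2L+1)(\Lambda+2L+1)},\qquad\varepsilon_2=\frac1{10\ell L^7},
\]
where $\ell=L^{O(1)}$ is at least $\Lambda+2L$ and at least the number of factors in each product of step~2. Note that $\ell$ does not depend on $\varepsilon_2$.

By step~2, $\|\cdot\|_{W_1}$ has average at most $\varepsilon_1/2$ on each of the $k+1$ subgroups that form $\Sigma$. It is therefore at most $\varepsilon_1$ on $\Sigma$, and $\|h\|_{W_1}\le\varepsilon_1|h|$ for all $h\in H$.

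Put $\|h\|=\|h\|_{W_2}/\varepsilon_2$. In the same way, step~4 shows that this seminorm is at most $1$ on $\Sigma$. Call a pair $(u,v)$ \emph{light} if the seminorm is at most $1$ on all of $\ang{u,v}$. Draw $w,w'$ independently from $W_1$. By step~4, the average of $\|\cdot\|$ on $\ang{w,w'}$ has expectation at most $\varepsilon_1/2$. By Markov's inequality, $(w,w')$ fails to be light with probability at most $\varepsilon_1$.

Let $M/N$ be an abelian factor of the series in Theorem~\ref{thm:series}, and take $x_1,\dots,x_r$ from Lemma~\ref{lem:cube}. The distributions of $(x_iw,w')$ and of $(w,x_iw')$ are at distance $\|x_i\|_{W_1}\le(\Lambda+2L)\varepsilon_1$ from that of $(w,w')$. So the probability that one of these $2r+1$ pairs is not light is at most
\[
(2L+1)(\Lambda+2L+1)\varepsilon_1=\tfrac12 .
\]
Fix $w,w'$ for which all are light. By Lemma~\ref{lem:abelian}, every element of $M/N$ has a representative of seminorm at most $5\ell L^6$. The same bound holds for the nonabelian factors, whose elements have representatives of length at most $\Lambda$.

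Each $h\in H$ is a product of at most $L$ such representatives, one for each factor. Hence $\|h\|_{W_2}\le5\ell L^7\varepsilon_2<1$, and $h\in X_{a,b}$.
\end{proof}

Every set in the final intersection is a subgroup containing $S$. By Lemma~\ref{lem:correct} one of them is $\ang S$, so the output is correct. Apart from steps~2 and~4, the algorithm uses only table lookups and quantification over polynomially many objects. We have proved the following.

\begin{theorem}\label{thm:list}
Let $c$ be a constant. From the table of any finite group $G$ one can build, in polynomial time, an $\AC^0$ circuit with product gates that outputs $\ang S$ for every list $S$ of at most $L^c$ elements of $G$.
\end{theorem}

\section{Iterated Multiplication after Preprocessing}\label{sec:mult}

We now implement the product gates. Let $Q$ be a group of order $n^{O(1)}$, given by its table. We say that $Q$ \emph{has $\AC^0$ products} if we can build, in polynomial time, an $\AC^0$ circuit that multiplies $L$ elements of $Q$. We define $\TC^0$ products likewise. It suffices to multiply $\lceil L^\alpha\rceil$ elements for some constant $\alpha>0$, since a tree of constant depth then multiplies $L^c$ elements for any constant $c$.

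\paragraph{Basic constructions}
The first lemma uses the usual cascade decomposition of a group extension. The second guesses intermediate states, as in Nepomnja\v s\v ci\u\i's theorem \cite{Nep}.

\begin{lemma}\label{lem:ext}
Let $N\unlhd Q$. If $Q$ has $\AC^0$ products, then so does $Q/N$. If $N$ and $Q/N$ have $\AC^0$ products, then so does $Q$. Both statements also hold for $\TC^0$.
\end{lemma}

\begin{proof}
For the first statement, multiply coset representatives. For the second, let $x_1,\dots,x_\ell\in Q$. Compute all prefix products in $Q/N$ in parallel. Let $t_i$ be a representative of $x_1\cdots x_iN$, with $t_0=1$. Then $t_{i-1}x_it_i^{-1}\in N$, and $x_1\cdots x_\ell=\bigl(\prod_{i=1}^\ell t_{i-1}x_it_i^{-1}\bigr)t_\ell$.
\end{proof}

\begin{lemma}\label{lem:base}
Let $0<\alpha<1$ be a constant. The group $Q$ has $\AC^0$ products in each of these cases:
\begin{enumerate}
\item[(a)] $Q$ is abelian;
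\item[(b)] $Q$ is given as a permutation group of degree $L^{O(1)}$;
\item[(c)] $Q$ is given as a subgroup of $\GL_r(q)$ with $q\le n^{O(1)}$, or as a subgroup of $\Aut A$ for an $r$-generated abelian group $A$ of order at most $n$, where in both cases $r=O(L^{1-\alpha})$;
\item[(d)] $Q$ is simple.
\end{enumerate}
With no restriction on $r$, a group $Q\le\Aut A$ as in (c) has $\TC^0$ products.
\end{lemma}

\begin{proof}
(a) Decompose $Q$ into cyclic factors, and add coordinates by small arithmetic.

(b) A point has at most $L^{O(\sqrt L)}\le n^{O(1)}$ possible trajectories under $\lceil\sqrt L\rceil$ permutations. Test all of them in parallel. This gives the image of each point, and we look up the element of $Q$ with these images.

(c) We first multiply $\ell=\lceil L^{\alpha/2}\rceil$ nonnegative integer matrices of dimension $r$ whose entries have $L^{O(1)}$ bits. Modulo a prime $p\le L^{O(1)}$, a basis vector has at most $p^{r\ell}\le n^{O(1)}$ possible trajectories. Each can be tested by small arithmetic, which gives the product modulo $p$. The entries of the integer product have $L^{O(1)}$ bits, so we recover them from such primes by Chinese remaindering.

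For $\F_q=\F_{p_0}[t]/(f)$, lift the entries to polynomials with coefficients in $\{0,\dots,p_0-1\}$. Substitute $t=2^B$, where $B=L^{O(1)}$ exceeds the bit length of every coefficient in the product of the lifted matrices. Read these coefficients from the integer product. Reduce modulo $p_0$ and $f$ by small arithmetic, using the stored residues of the powers of $t$.

An automorphism of $A$ is described by an integer matrix with entries less than $n$ that expresses the images of the $r$ generators. The product of these matrices describes the composite automorphism. Using (a), we evaluate the images of the generators and look up the corresponding element of $Q$.

(d) Let $Q$ be nonabelian. By the classification and the order formulas, $Q$ is alternating or is a quotient of a subgroup of some $\GL_r(q)$ with $q^{r^2}\le|Q|^{O(1)}$. Here one uses the natural modules for the classical groups, and modules of bounded dimension for the remaining groups. By (G1), some $2$-generated subgroup of a symmetric group of order $2|Q|$, or of such a $\GL_r(q)$, maps onto $Q$. These ambient groups have polynomial order. So we find the subgroup and the map by trying all pairs of generators and all pairs of images. The degree is $O(L)$ in the first case, and $r=O(\sqrt L)$ in the second. Apply (b) or (c), and then Lemma~\ref{lem:ext}.

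For the last statement we may take $r\le L$. An entry of a product of $\ell=\lceil\sqrt L\rceil$ integer matrices is a sum of at most $L^\ell\le n^{O(1)}$ products of $\ell$ integers. This is computable in $\TC^0$.
\end{proof}

\paragraph{Solvable linear groups}
The next lemma is an algorithmic form of Suprunenko's description of solvable linear groups \cite{Sup}.

\begin{lemma}\label{lem:solv}
Let $R$ be a solvable group and $V$ an irreducible $\F_pR$-module of dimension $m$, with $|R|,|V|\le n$. In polynomial time we can find an action of $R$ on at most $m^2$ points whose kernel $N$ is such that $N^{(3)}$ acts trivially on $V$.
\end{lemma}

\begin{proof}
We use induction on $m$, and may assume that $R$ acts faithfully. Find greedily a subgroup $A$ that is maximal among the abelian normal subgroups of $R$. By Clifford's theorem, $V$ is a direct sum of $t$ homogeneous $A$-components, which $R$ permutes transitively. The stabilizer $R_1$ of a component $V_1$ acts irreducibly on it. As $|V|\le n$, the components can be found by exhaustive search.

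Suppose $t>1$. Take the action of $R_1$ that the induction gives for $V_1$, and induce it to $R$. The new action has at most $t(m/t)^2$ points, and its kernel $N$ lies in the old kernel. So $N^{(3)}$ acts trivially on $V_1$. Being normal in $R$, it acts trivially on $V$.

Suppose $t=1$. Then $A$ spans a field $\mathbb K\subseteq\End(V)$. So $A$ is cyclic, and its centralizer $C$ in $R$ contains $R^{(1)}$. By maximality, every abelian normal subgroup of $R$ inside $C$ lies in $A$. In particular $F=\Fit(C)$ has centre $A$. If $F$ had class $e\ge3$, the $(e-1)$st term of its lower central series would be abelian, hence central, which is impossible. Thus $[F,F]\le A$.

Each $x\in F$ is therefore a common eigenvector for the conjugation action of $F$ on $\End_{\mathbb K}(V)$, with character $y\mapsto[x,y]$. Different cosets of $A$ give different characters, so $|F/A|\le\dim_{\mathbb K}\End_{\mathbb K}(V)\le m^2$.

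Let $R$ act on $F/A$ by conjugation, with kernel $N$. The map $g\mapsto(x\mapsto[x,g])$ is a homomorphism from $N\cap C$ to the abelian group $\mathrm{Hom}(F,A)$. Its kernel is $A$, because the Fitting subgroup of a solvable group contains its own centralizer. Hence $N^{(1)}\le N\cap C$, $N^{(2)}\le A$ and $N^{(3)}=1$.
\end{proof}

\paragraph{Arbitrary groups}
Let $\delta\ge0$ be an integer and $0<\alpha<1$. Call $G$ \emph{$(\delta,\alpha)$-tame} if every abelian subgroup of $\Fit(G)^{(\delta)}$ is generated by at most $L^{1-\alpha}$ elements. This holds in particular if $\Fit(G)$ has derived length at most $\delta$.

\begin{theorem}\label{thm:mult}
Every group $G$ of order $n$ has $\TC^0$ products. For constants $\delta$ and $\alpha$, every $(\delta,\alpha)$-tame group has $\AC^0$ products.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ext} it suffices to treat the factors of a subnormal series of bounded length. Its upper part is the filtration of Babai and Beals \cite{BB}. All subgroups below are computable from the table in polynomial time. For the first statement take $\delta=0$.

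Let $R$ be the largest solvable normal subgroup of $G$, and let $G_2/R=T_1\times\dots\times T_k$ be the socle of $G/R$. Let $G_1$ be the kernel of the action of $G$ on the set of these simple factors. Then $G/G_1$ is a permutation group of degree at most $L$. The group $G_1/G_2$ embeds in $\prod_i\Out T_i$. By (G1), the regular actions of its projections make it a permutation group of degree at most $L$ as well. In $G_2/R$ we multiply in all coordinates in parallel. So Lemma~\ref{lem:base}(b,d) covers these three factors.

Apply Lemma~\ref{lem:solv} to each factor of a chief series of $R$. The dimensions sum to at most $L$, so the disjoint union of the actions has at most $L^2$ points. Let $N$ be its kernel. Lemma~\ref{lem:base}(b) covers $R/N$. The subgroup $N^{(3)}$ centralizes every factor of the chief series, so $N^{(3)}\le\Fit(R)=\Fit(G)$. Lemma~\ref{lem:base}(a) covers the $\delta+3$ abelian factors from $N$ down to $P=N^{(\delta+3)}$, and $P\le\Fit(G)^{(\delta)}$.

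Finally, let $A$ be maximal among the abelian normal subgroups of $P$. As $P$ is nilpotent, $A$ is its own centralizer in $P$. So $P/A$ embeds in $\Aut A$. By Lemma~\ref{lem:base}, $A$ has $\AC^0$ products and $P/A$ has $\TC^0$ products. If $G$ is $(\delta,\alpha)$-tame, then $P/A$ has $\AC^0$ products by Lemma~\ref{lem:base}(c).
\end{proof}

\section{Deterministic Dynamic Algorithms for $\CGM$}\label{sec:dyn}

Theorems~\ref{thm:list} and~\ref{thm:mult} list the subgroup generated by polylogarithmically many elements. The set $S$ may be much larger, so we maintain small generating sets for parts of it. The data structure is a variant of the tree in \cite{ADKSVV}, and it needs no periodic rebuilding.

\paragraph{The data structure}
Identify $G$ with $\{1,\dots,n\}$. Besides $S$, we store for each interval $I$ the set
\[
B(I)=\{s\in S\cap I:\ s\notin\ang{S\cap I\cap[1,s-1]}\}.
\]
It generates $\ang{S\cap I}$. Each of its elements strictly enlarges the subgroup generated by the earlier ones, so $|B(I)|\le L$. The preprocessing computes these $O(n^2)$ sets for the initial $S$.

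\paragraph{Processing bulk changes}
Let $S'$ be the new generating set. Let $\Delta$ be the set of inserted or deleted elements, where $|\Delta|\le L^c$. For all intervals $I$ in parallel, do the following.
\begin{enumerate}
\item Let $Y(I)$ be the union of $S'\cap\Delta\cap I$ and the old sets $B(J)$, where $J$ ranges over the maximal subintervals of $I$ that avoid $\Delta$.
\item Turn $Y(I)$ into a list, and compute $H(I)=\ang{Y(I)}$ by Theorem~\ref{thm:list}.
\item Replace $B(I)$ by $\{s\in S'\cap I:\ s\notin H(I\cap[1,s-1])\}$, where $H(\emptyset)$ is the trivial group.
\end{enumerate}
There are at most $|\Delta|+1$ subintervals $J$, so $|Y(I)|\le(|\Delta|+1)(L+1)$ and step~2 is applicable. The sets $S$ and $S'$ agree on each $J$, so $H(I)=\ang{S'\cap I}$. Thus step~3 restores the data structure, and $H([1,n])=\ang{S'}$ is the required output. The update is an $\AC^0$ circuit with product gates. Replacing these gates by the circuits of Theorem~\ref{thm:mult} gives our main theorem.

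\begin{theorem}\label{thm:main}
Let $c$ be a constant. Let $G$ be a group of order $n$ whose table is fixed and is preprocessed in polynomial time. Under $O(\log^cn)$ insertions and deletions to the generating set per step, the following hold.
\begin{enumerate}
\item $\CGM$ has a deterministic $\DynTC^0$ algorithm that works for every $G$.
\item For all constants $\delta$ and $\alpha$, $\CGM$ has a deterministic $\DynAC^0$ algorithm that works for every $(\delta,\alpha)$-tame $G$. In particular, it works whenever $\Fit(G)$ has derived length at most $\delta$.
\end{enumerate}
\end{theorem}

Threshold gates are used only for the nilpotent group $P/A$ in Theorem~\ref{thm:mult}. So if nilpotent groups have $\AC^0$ products, part~2 extends to all finite groups. We do not know whether they do.

\paragraph{Any number of changes}
For solvable groups of bounded derived length, characters let us extract a small generating set directly from $S$.

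\begin{theorem}\label{thm:any}
Let $\delta$ be a constant, and let $G$ be solvable of derived length at most $\delta$. In polynomial time one can build an $\AC^0$ circuit that outputs $\ang S$ for every $S\subseteq G$. Hence, after this preprocessing, $\CGM$ for such groups has a deterministic $\DynAC^0$ algorithm under any number of changes per step.
\end{theorem}

\begin{proof}
We compute sets $B_0,\dots,B_\delta\subseteq\ang S$ with $|B_i|\le iL$ and $S\subseteq\ang{B_i}G^{(i)}$, starting from $B_0=\emptyset$. Given $B_i$, we list $\ang{B_i}$ in $\AC^0$ by Theorems~\ref{thm:list} and~\ref{thm:mult}. For each $s\in S$, let $r(s)$ be the least element of the nonempty set $\ang{B_i}s\cap G^{(i)}$.

Select $r(s)$ if some character of $G^{(i)}/G^{(i+1)}$ is nontrivial on $r(s)$ and trivial on $r(s')$ for all $s'<s$ in $S$. With the at most $n$ characters tabulated, this is an $\AC^0$ test. It succeeds exactly when the image of $r(s)$ lies outside the subgroup generated by the earlier images. So at most $L$ elements are selected, and modulo $G^{(i+1)}$ they generate every $r(s)$. Adding them to $B_i$ gives $B_{i+1}$. Finally $\ang{B_\delta}=\ang S$, and we list this subgroup.
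\end{proof}

\begin{corollary}\label{cor:iso}
Let $G_1,G_2$ be abelian groups of order at most $n$, with fixed tables preprocessed in polynomial time. There is a deterministic $\DynAC^0$ algorithm that decides whether $\ang{S_1}\cong\ang{S_2}$, under any number of changes per step to $S_1\subseteq G_1$ and $S_2\subseteq G_2$.
\end{corollary}

\begin{proof}
List both subgroups by Theorem~\ref{thm:any}. They are isomorphic if and only if, for every $e\le n$, their subgroups $\{x:x^e=1\}$ have the same order. To compute these orders, fix a composition series $A_0>A_1>\cdots$ of each ambient group. The order of a listed subgroup $X$ is the product of the primes $|A_i:A_{i+1}|$ over those $i$ with $X\cap A_i\not\subseteq A_{i+1}$. This product is computed by small arithmetic.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AB} M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. STOC 1984.
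\bibitem{ADKSVV} V. Arvind, S. Datta, A. Khan, S. Sharma, Y. Vasudev and S. R. Vasudevan. The parallel dynamic complexity of the abelian Cayley group membership problem. arXiv:2308.10073, 2023.
\bibitem{BB} L. Babai and R. Beals. A polynomial-time theory of black box groups I. In \emph{Groups St Andrews 1997 in Bath}, Cambridge University Press, 1999.
\bibitem{BS} L. Babai and E. Szemer\'edi. On the complexity of matrix group problems I. FOCS 1984.
\bibitem{BKLM} D. A. M. Barrington, P. Kadau, K.-J. Lange and P. McKenzie. On the complexity of some problems on groups input as multiplication tables. \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.} 43, 2015.
\bibitem{CGLW} N. A. Collins, J. A. Grochow, M. Levet and A. Wei\ss. On the constant-depth circuit complexity of generating quasigroups. arXiv:2402.00133, 2024.
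\bibitem{DL} F. Dalla Volta and A. Lucchini. Generation of almost simple groups. \emph{J. Algebra} 178, 1995.
\bibitem{DKSVV} S. Datta, A. Khan, S. Sharma, Y. Vasudev and S. R. Vasudevan. Dynamic complexity of group problems. arXiv:2206.00371, 2022.
\bibitem{DKMSZ} S. Datta, R. Kulkarni, A. Mukherjee, T. Schwentick and T. Zeume. Reachability is in DynFO. \emph{J. ACM} 65, 2018.
\bibitem{DLM} A. Durand, C. Lautemann and M. More. A simple proof of the polylog counting ability of first-order logic. \emph{SIGACT News} 38, 2007.
\bibitem{EMST} S. Eberhard, E. Maini, L. Sabatini and G. Tracey. Diameter bounds for arbitrary finite groups and applications. arXiv:2604.15303, 2026.
\bibitem{Fle} L. Fleischer. The Cayley semigroup membership problem. \emph{Theory of Computing} 18, 2022.
\bibitem{Gas} W. Gasch\"utz. Zu einem von B. H. und H. Neumann gestellten Problem. \emph{Math. Nachr.} 14, 1955.
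\bibitem{Gla} S. P. Glasby. The composition and derived lengths of a soluble group. \emph{J. Algebra} 120, 1989.
\bibitem{GPRV} S. P. Glasby, C. E. Praeger, K. Rosa and G. Verret. Bounding the composition length of primitive permutation groups and completely reducible linear groups. \emph{J. London Math. Soc.} 98, 2018. arXiv:1712.05520.
\bibitem{Hes} W. Hesse. The dynamic complexity of transitive closure is in DynTC$^0$. \emph{Theoret. Comput. Sci.} 296, 2003.
\bibitem{HAB} W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.} 65, 2002.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem{LS} M. W. Liebeck and A. Shalev. Diameters of finite simple groups: sharp bounds and applications. \emph{Ann. of Math.} 154, 2001.
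\bibitem{Nep} V. A. Nepomnja\v s\v ci\u\i. Rudimentary predicates and Turing calculations. \emph{Soviet Math. Dokl.} 11, 1970.
\bibitem{NZ} N. Nisan and D. Zuckerman. Randomness is linear in space. \emph{J. Comput. Syst. Sci.} 52, 1996.
\bibitem{PI} S. Patnaik and N. Immerman. Dyn-FO: a parallel, dynamic complexity class. \emph{J. Comput. Syst. Sci.} 55, 1997.
\bibitem{Rei} O. Reingold. Undirected connectivity in log-space. \emph{J. ACM} 55, 2008.
\bibitem{STW} F. Stober, A. Thumm and A. Wei\ss. Efficient compression in semigroups. arXiv:2601.04747, 2026.
\bibitem{Sup} D. A. Suprunenko. \emph{Matrix Groups}. American Mathematical Society, 1976.
\end{thebibliography}

\end{document}
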